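# Sharp slope bounds for the global convergence of a descent PRP conjugate gradient method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Feng and Liu proved that the truncated descent PRP (DPRP) method converges globally if the level set is bounded, the gradient is Lipschitz continuous, and a strong Wolfe line search keeps $|g_{k+1}^Td_k|$ below a fixed constant. We use a weak Wolfe line search with a one-sided bound $-g_{k+1}^Td_k\le M_k$, where $M_k\in(0,\infty]$ is arbitrary. For objectives with a bounded level set in dimension $n\ge2$, we determine exactly which sequences $\{M_k\}$ guarantee $\liminf\|g_k\|=0$ for all admissible steps. With a Lipschitz gradient the condition is $\sum M_k^{-1/2}=\infty$. With a merely continuous gradient it is $\liminf M_k<\infty$. We also find the exact conditions for Hölder gradients, and for convex and strongly convex functions with Lipschitz gradients. In particular, the standard strong Wolfe conditions alone allow the method to fail on a strongly convex function of two variables.

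**Mathematical subject classification:** Primary: 90C30; Secondary: 65K05.

**Key words:** PRP method, sufficient descent, Wolfe line search, global convergence, counterexample.

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be continuously differentiable, with gradient $g$. A nonlinear conjugate gradient method for minimizing $f$ has the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k, \tag{1.1}$$

where $g_k=g(x_k)$ and $\alpha_k>0$. We write $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$, and all norms are Euclidean.

The Polak–Ribière–Polyak (PRP) method [1, 2] takes $\beta_{k+1}=g_{k+1}^Ty_k/\|g_k\|^2$. Powell [3] showed that it can cycle away from stationary points. Gilbert and Nocedal [4] proved convergence of its nonnegative version under the Wolfe conditions and sufficient descent. Yu and Guan [5] obtained sufficient descent for every line search by adding a term of Hager–Zhang type [6]:

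$$\beta_{k+1}^{\rm DPRP}=\frac{g_{k+1}^Ty_k}{\|g_k\|^2}-t\,\frac{\|y_k\|^2\,g_{k+1}^Td_k}{\|g_k\|^4},\qquad t>\frac14 . \tag{1.2}$$

Their convergence theorem assumes that the stepsizes stay away from zero. This formula and its nonnegative version are studied further in [7, 8], and [9] surveys related methods.

Li, Feng and Liu [10, Theorem 3.6] removed the assumption on the stepsizes. They truncated (1.2) from below as in [6] and imposed

$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k,\qquad |g_{k+1}^Td_k|\le\min\{M,\sigma|g_k^Td_k|\}, \tag{1.3}$$

with constants $0<\delta\le\sigma<1$ and $M<\infty$. They proved $\liminf\|g_k\|=0$ when the level set is bounded and the gradient is Lipschitz continuous near it. This is the closest earlier result known to us. It leaves open whether the bound $M$ is needed and how far it can be relaxed.

We answer both questions. We remove the upper bound on $g_{k+1}^Td_k$ and replace $M$ in the lower bound by an arbitrary sequence of *caps* $M_k\in(0,\infty]$. Suppose that the level set is bounded and $n\ge2$. We show that convergence is guaranteed on each class below, for all admissible steps, **if and only if** the corresponding condition holds. We use the convention $1/\infty=0$.

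| | Class of objectives | Condition on the caps |
|---|---|---|
| (a) | continuous gradient | $\liminf M_k<\infty$ |
| (b) | Hölder gradient with exponent $\nu\in(0,1]$ | $\sum M_k^{-1/(2\nu)}=\infty$ |
| (c) | convex, Lipschitz gradient | $\sum\sigma^{-k}/M_k=\infty$ |
| (d) | strongly convex, Lipschitz gradient | $\liminf\sigma^{2k}M_k=0$ |

No monotonicity of $\{M_k\}$ is assumed. By (a), the theorem of [10] holds without Lipschitz continuity, and it suffices to enforce the cap on an arbitrarily sparse infinite set of iterations. Under the assumptions of [10], case (b) with $\nu=1$ admits caps growing like $k^2\log^2k$, but not like $k^2\log^3k$. By (d), the caps cannot be dropped even for strongly convex functions.

The proof in [10] verifies Property (\*) of [4], and for this it uses the uniform bound on $|g_{k+1}^Td_k|$. We instead show that, with no cap at all, a failing run must have finite length and must eventually undershoot at every step. From [4] we use the idea of controlling the change of the normalized directions.

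Our counterexamples prescribe an orbit first and interpolate an objective afterwards, as in [3, 11, 12]. Whitney's extension theorem was used for this purpose in [11]. Among recent results on other methods, [13] shows failure of the DFP method on uniformly convex functions under the strong Wolfe conditions. The paper [14] bounds the overshoot of the line search in the vector Fletcher–Reeves method, and [15] treats non-Lipschitz gradients with a different PRP-type formula.

Section 2 states the algorithm. Section 3 proves that the four conditions are sufficient, and Section 4 proves that they are necessary.

## 2 Algorithm

Put

$$a_k=-g_k^Td_k,\qquad b_k=-g_{k+1}^Td_k .$$

Thus $b_k>0$ means that $f$ is still decreasing along $d_k$ at the accepted point. By (1.1) and (1.2),

$$a_{k+1}=\|g_{k+1}\|^2+\beta_{k+1}b_k,\qquad \beta_{k+1}^{\rm DPRP}=\frac{g_{k+1}^Ty_k}{\|g_k\|^2}+t\,\frac{\|y_k\|^2b_k}{\|g_k\|^4}. \tag{2.1}$$

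Fix $\eta>0$. We allow any parameter with

$$\max\{\beta_k^{\rm DPRP},\eta_k\}\le\beta_k\le\max\{\beta_k^{\rm DPRP},0\},\qquad \eta_k=\frac{-1}{\|d_{k-1}\|\min\{\eta,\|g_{k-1}\|\}}. \tag{2.2}$$

The left endpoint is the choice of [10], and the right endpoint is the nonnegative version. The descent inequality in the following lemma is known [5, 10].

**Lemma 2.1.** *Let $z_k=\|y_k\|\,|b_k|/\|g_k\|^2$. If $\beta_{k+1}=\beta_{k+1}^{\rm DPRP}$, then*

$$(t-\tfrac14)z_k^2\le a_{k+1}\le(t+2)(\|g_{k+1}\|^2+z_k^2). \tag{2.3}$$

*For every choice satisfying (2.2),*

$$a_k\ge\Big(1-\frac1{4t}\Big)\|g_k\|^2. \tag{2.4}$$

**Proof.** For $\beta_{k+1}=\beta^{\rm DPRP}_{k+1}$, (2.1) gives

$$\big|a_{k+1}-\|g_{k+1}\|^2-tz_k^2\big|\le\|g_{k+1}\|z_k .$$

The right side is at most each of $\|g_{k+1}\|^2+z_k^2/4$ and $\|g_{k+1}\|^2/(4t)+tz_k^2$. This proves (2.3) and (2.4) for that parameter. Inequality (2.4) also holds for the parameter $0$, and at $k=0$. Since $a_{k+1}$ is affine in $\beta_{k+1}$, it holds throughout (2.2). □

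Fix $0<\delta\le\sigma<1$ and $m\in(0,\infty]$. The *capped Wolfe line search* accepts any $\alpha_k>0$ such that

$$f(x_{k+1})\le f(x_k)-\delta\alpha_k\min\{a_k,m\},\qquad b_k\le\min\{\sigma a_k,M_k\}. \tag{2.5}$$

For $m=M_k=\infty$ these are the weak Wolfe conditions. Every step satisfying (1.3) satisfies (2.5) with $M_k=M$ and any $m$.

We introduce $m$ because (1.3) need not have a solution when $M<\delta a_k$. Indeed, the slope along $d_k$ may rise quickly to a value between $-\delta a_k$ and $-M$ and stay there over a long interval.

**Lemma 2.2.** *If $f$ is bounded below, $a_k>0$ and $M_k\ge\delta\min\{a_k,m\}$, then (2.5) has a solution. In particular, all steps exist if $m<\infty$ and $M_k\ge\delta m$ for all $k$.*

**Proof.** The function $\alpha\mapsto f(x_k+\alpha d_k)+\delta\alpha\min\{a_k,m\}$ has negative derivative at $0$ and tends to $+\infty$. Hence its minimum on $[0,\infty)$ is attained at some $\alpha_k>0$. At this point the first inequality of (2.5) holds, and $b_k=\delta\min\{a_k,m\}\le\min\{\sigma a_k,M_k\}$. □

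**Algorithm 2.3** (DPRP method with capped Wolfe line search).

**Step 0.** Choose $x_0$ and set $k=0$.

**Step 1.** If $g_k=0$, stop.

**Step 2.** Form $d_k$ from (1.1), with $\beta_k$ satisfying (2.2) when $k\ge1$.

**Step 3.** Choose $\alpha_k$ satisfying (2.5), and put $x_{k+1}=x_k+\alpha_kd_k$.

**Step 4.** Increase $k$ by one and return to Step 1.

A *run* is an infinite sequence generated by this algorithm. A run *fails* if $\liminf\|g_k\|>0$.

## 3 Convergence of Algorithm 2.3 under the capped Wolfe line search

**Assumption 3.1.** *The function $f$ is continuously differentiable on $\mathbb R^n$, and $\Omega=\{x:f(x)\le f(x_0)\}$ is bounded.*

The set $\Omega$ is compact and contains all iterates. Let $\Gamma=\max_\Omega\|g\|$, and let $\omega$ be the modulus of continuity of $g$ on $\Omega$. Then $\omega$ is nondecreasing and $\omega(r)\to0$ as $r\to0$.

In the next three lemmas, Assumption 3.1 holds and the run fails, so that $\gamma=\inf\|g_k\|>0$. These lemmas do not use the caps.

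**Lemma 3.2.** *We have $\sum\alpha_k<\infty$ and $\|d_k\|\to\infty$. Moreover, $\beta_k=\beta_k^{\rm DPRP}>0$ for all large $k$.*

**Proof.** By (2.4), $a_k\ge\underline a:=(1-1/(4t))\gamma^2$. Since $f$ is bounded below, the first inequality of (2.5) gives $\sum\alpha_k<\infty$. The second gives

$$(1-\sigma)\underline a\le a_k-b_k=y_k^Td_k\le\omega(\alpha_k\|d_k\|)\,\|d_k\|.$$

Along a subsequence with $\|d_k\|$ bounded, the right side would tend to zero. Hence $\|d_k\|\to\infty$.

If $\beta_k\le0$, then (2.2) implies $\|d_k\|\le\Gamma+1/\min\{\eta,\gamma\}$. So $\beta_k>0$ for large $k$, and then (2.2) forces $\beta_k=\beta_k^{\rm DPRP}$. □

Fix $k_0$ such that $\beta_k>0$ and $\|d_k\|\ge4\Gamma$ for $k\ge k_0$. Put $b_k^+=\max\{b_k,0\}$. By (2.1), there is a constant $C_1$ with

$$0<\beta_{k+1}\le C_1\big(\|y_k\|+\|y_k\|^2b_k^+\big),\qquad k\ge k_0. \tag{3.1}$$

Define

$$w_k=\frac1{\|d_k\|},\qquad \theta_k=\frac{a_k}{\|d_k\|}\le\Gamma .$$

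For $k\ge k_0$, (2.1) and (2.5) give

$$a_{k+1}\le\Gamma^2+\sigma\theta_k\|\beta_{k+1}d_k\|\le\Gamma^2+\sigma\theta_k(\|d_{k+1}\|+\Gamma).$$

Consequently

$$\theta_{k+1}\le\sigma\theta_k+2\Gamma^2w_{k+1},\qquad k\ge k_0. \tag{3.2}$$

**Lemma 3.3.** *We have $\sum w_k<\infty$ and $\sum\|s_k\|<\infty$.*

**Proof.** Let $R=8\Gamma^2/(1-\sigma)$, and choose $r>0$ with $C_1(\omega(r)+\omega(r)^2R)\le1/4$. For each $k\ge k_0$, at least one of the following cases occurs.

- If $a_k>R$, then $w_k\le\theta_k/R$.
- If $\|s_k\|>r$, then $w_k=\alpha_k/\|s_k\|\le\alpha_k/r$.
- If $a_k\le R$ and $\|s_k\|\le r$, then $\beta_{k+1}\le1/4$ by (3.1). Hence $\|d_{k+1}\|\le\Gamma+\|d_k\|/4\le\|d_k\|/2$, that is, $w_k\le w_{k+1}/2$.

In every case,

$$w_k\le\frac{\theta_k}R+\frac{\alpha_k}r+\frac{w_{k+1}}2. \tag{3.3}$$

Let $W_N=\sum_{k=k_0}^Nw_k$. Summing (3.2) gives $(1-\sigma)\sum_{k=k_0}^N\theta_k\le\Gamma+2\Gamma^2W_N$. Now sum (3.3) and use $w_{N+1}\le1/(4\Gamma)$:

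$$W_N\le\Big(\frac1{8\Gamma}+\frac{W_N}4\Big)+\frac1r\sum_{k\ge0}\alpha_k+\Big(\frac{W_N}2+\frac1{8\Gamma}\Big).$$

Thus $W_N$ is bounded.

Put $u_k=d_k/\|d_k\|$. For $k\ge k_0$, the vector $u_k$ is also the normalization of $\beta_{k+1}d_k$. Therefore

$$\|u_{k+1}-u_k\|\le\frac{2\|d_{k+1}-\beta_{k+1}d_k\|}{\|d_{k+1}\|}\le2\Gamma w_{k+1}.$$

It follows that $u_k$ converges to a unit vector $u$. Choose $k'$ with $u^Tu_k\ge1/2$ for $k\ge k'$. Then, for every $N\ge k'$,

$$\frac12\sum_{k=k'}^{N}\|s_k\|\le u^T(x_{N+1}-x_{k'})\le\operatorname{diam}\Omega .\qquad\square$$

In particular, $x_k$ converges and $y_k\to0$. The next lemma shows that the directions can then grow only if the slopes $b_k$ are large.

**Lemma 3.4.** *We have $b_k\to+\infty$. For each $p>0$ there is a constant $C$ such that, for all large $k$,*

$$b_k^{-p}\le C\sum_{j\ge0}2^{-j}\|y_{k+j}\|^{2p}. \tag{3.4}$$

**Proof.** By (2.1) and (3.1), there is a constant $C_2$ such that

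$$b_{k+1}^+\le a_{k+1}\le C_2\big(1+(\|y_k\|b_k^+)^2\big),\qquad k\ge k_0. \tag{3.5}$$

Choose $k_1\ge k_0$ with $2C_2\|y_k\|\le1$ for $k\ge k_1$.

Suppose that $\|y_k\|b_k^+\le1$ for some $k\ge k_1$. Then $b_{k+1}^+\le2C_2$, so $\|y_{k+1}\|b_{k+1}^+\le1$. By induction the same inequality holds at all later indices, and (3.1) gives $\beta_j\to0$. Thus $\|d_{j+1}\|\le\Gamma+\|d_j\|/2$ for large $j$, which contradicts $\|d_j\|\to\infty$.

Therefore $\|y_k\|b_k>1$ for all $k\ge k_1$, and so $b_k\to+\infty$. Now (3.5) gives $b_{k+1}\le2C_2\|y_k\|^2b_k^2$. By the arithmetic–geometric mean inequality,

$$b_k^{-p}\le\Big[(2C_2\|y_k\|^2)^p\,b_{k+1}^{-p}\Big]^{1/2}\le\tfrac12(2C_2\|y_k\|^2)^p+\tfrac12b_{k+1}^{-p}.$$

Iterating this inequality proves (3.4). □

The preceding lemmas give the following description of failure. It applies in particular to the ordinary weak Wolfe line search.

**Theorem 3.5.** *Under Assumption 3.1, every run of Algorithm 2.3 either satisfies $\liminf\|g_k\|=0$, or has finite length, converges to a nonstationary point and satisfies $g_{k+1}^Td_k\to-\infty$.*

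**Proof.** Apply Lemmas 3.3 and 3.4 and the continuity of $g$. □

We now state the main convergence theorem.

**Theorem 3.6.** *Let Assumption 3.1 hold. A run of Algorithm 2.3 satisfies $\liminf_{k\to\infty}\|g_k\|=0$ in each of the following cases.*

*(a) $\liminf M_k<\infty$.*

*(b) The gradient is Hölder continuous on $\Omega$ with exponent $\nu\in(0,1]$, and $\sum M_k^{-1/(2\nu)}=\infty$.*

*(c) The function is convex, its gradient is Lipschitz continuous in a neighborhood of $\Omega$, and $\sum\sigma^{-k}/M_k=\infty$.*

*(d) The function is strongly convex, its gradient is Lipschitz continuous in a neighborhood of $\Omega$, and $\liminf\sigma^{2k}M_k=0$.*

*In cases (c) and (d), $\|g_k\|\to0$.*

**Proof.** Suppose that the run fails. All estimates below are for large $k$, so that $0<b_k\le M_k$.

(a) Lemma 3.4 gives $M_k\to\infty$, a contradiction.

(b) We have $\|y_k\|^{1/\nu}=O(\|s_k\|)$. Take $p=1/(2\nu)$ in (3.4) and sum over $k$. Lemma 3.3 gives $\sum b_k^{-1/(2\nu)}<\infty$. Hence $\sum M_k^{-1/(2\nu)}<\infty$, a contradiction.

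In cases (c) and (d), the computation in (b) with $\nu=1$ gives $\sum b_k^{-1/2}<\infty$. Since $a_k\ge b_k$, we get $\sum1/a_k<\infty$. Inequality (3.2) can be written as

$$\theta_{k+1}\big(1-2\Gamma^2/a_{k+1}\big)\le\sigma\theta_k .$$

Hence $\theta_k=O(\sigma^k)$, and

$$s_k^Ty_k=\alpha_k(a_k-b_k)\le\theta_k\|s_k\|=O(\sigma^k\|s_k\|). \tag{3.6}$$

(c) Let $g$ be $L$-Lipschitz on a ball centered at $\lim x_k$. For $x,z\in\{x_k,x_{k+1}\}$, the points $x$, $z$ and $z'=z-(g(z)-g(x))/L$ lie in this ball. Therefore

$$f(x)+g(x)^T(z'-x)\le f(z')\le f(z)+g(z)^T(z'-z)+\tfrac L2\|z'-z\|^2 .$$

This gives $f(z)-f(x)-g(x)^T(z-x)\ge\|g(z)-g(x)\|^2/(2L)$. Interchanging $x$ and $z$ and adding, we obtain $\|y_k\|^2\le Ls_k^Ty_k$. Now (3.6), and (3.4) with $p=1$, imply

$$\frac{\sigma^{-k}}{M_k}\le\frac{\sigma^{-k}}{b_k}\le C'\sum_{j\ge0}2^{-j}\|s_{k+j}\|$$

for a constant $C'$. The right side is summable in $k$, a contradiction.

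(d) Strong convexity gives $s_k^Ty_k\ge\mu\|s_k\|^2$ for some $\mu>0$. By (3.6), $\|s_k\|=O(\sigma^k)$, and so $\|y_k\|=O(\sigma^k)$. Then (3.4) with $p=1$ gives $1/M_k=O(\sigma^{2k})$, a contradiction.

Finally, if $f$ is convex, then $f(x_k)-\min f\le\|g_k\|\operatorname{diam}\Omega$. Since $f(x_k)$ decreases, it tends to $\min f$. Every cluster point is then a minimizer, and $\|g_k\|\to0$. □

The theorem concerns one run at a time, so the caps may be chosen adaptively. For example, the weak Wolfe line search gives convergence under Assumption 3.1 whenever infinitely many of its steps satisfy $g_{k+1}^Td_k\ge0$.

## 4 Nonconvergence of Algorithm 2.3 for larger caps

The recursion for $d_k$ involves the gradients but not the stepsizes. We therefore construct the gradients first, then choose the stepsizes, and finally interpolate a function.

Call a positive sequence $\{q_k\}_{k\ge0}$ *regular* if $q_0=q_1=q_2=1$, $q_k\to\infty$, and

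$$\sigma\le\frac{q_{k+1}}{q_k}\le\sigma^{-2}\quad(k\ge2),\qquad \sup_{k\ge2}\ \sigma^{2k}q_k\prod_{j=2}^k\Big(1+\frac1{q_j}\Big)<\infty . \tag{4.1}$$

Put $\kappa=(1+\sigma)/2$, $c=(1-\sigma)/4$ and $e_1=(1,0)$.

**Lemma 4.1.** *Let $\{q_k\}$ be regular. There are vectors $g_k,d_k\in\mathbb R^2$, numbers $\pi_k>0$ and a constant $K$ such that the following hold, where $v_k=d_k/\pi_k$ and $\tau_k=a_k/\pi_k$.*

*(i) The directions obey (1.1) with $\beta_k=\beta_k^{\rm DPRP}>0$. Also $\inf\|g_k\|>0$ and $0\le b_k\le\min\{\sigma a_k,Kq_k\}$.*

*(ii) $\|v_k-e_1\|\le1/2$ and $\sigma^k/K\le\tau_k\le K$.*

*(iii) $\|g_j-g_i\|\le K\max_{i\le l<j}q_l^{-1/2}$ for $i<j$.*

*(iv) $-g_j^Tv_l\le(\kappa-c)\tau_l$ for $j>l$, and $-g_j^Tv_l\ge(\kappa+c)\tau_l$ for $j\le l$.*

**Proof.** Let $G$ be a large parameter. In this proof, $C$, $C_0$ and the constants in $O(\cdot)$ depend only on $\sigma$, $t$ and $\{q_k\}$. They do not depend on $G$ or on the indices. The final constant $K$ may depend on $G$. We write $\beta_k$ for $\beta_k^{\rm DPRP}$ and $p_k$ for the second coordinate of $g_k$.

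*The first steps.* Set

$$g_0=(-G^{-2},0),\qquad g_1=(0,G),\qquad g_2=(G^{-3}-\sigma G^{-2},\,1).$$

Direct calculation gives

$$b_0=0,\quad\beta_1=G^6,\quad d_1=(G^4,-G),\quad a_1=G^2,\quad b_1=\sigma a_1,$$

$$\beta_2=t\sigma+O(G^{-1}),\qquad a_2=t\sigma^2G^2\big(1+O(G^{-1})\big).$$

Define $\pi_0=G^{-2}$ and $\pi_k=\beta_k\pi_{k-1}$. Then $v_0=e_1$, $v_1=(1,-G^{-3})$ and $\tau_0=\tau_1=G^{-2}$.

*The induction hypothesis.* Suppose that $g_2,\dots,g_k$ have been chosen so that, for $2\le j\le k$,

$$a_j=a_2q_j,\quad b_{j-1}=\sigma a_{j-1},\quad\beta_j>0,\quad|p_j-1|\le\tfrac12,\quad\|g_j\|\le2. \tag{4.2}$$

This holds for $k=2$. Since $\inf q_j>0$, we have $a_j\ge G^2/C$. Dividing (1.1) and (2.1) by $\pi_j$ gives

$$v_j=v_{j-1}-\frac{\tau_j}{a_j}g_j,\qquad \tau_j\Big(1-\frac{\|g_j\|^2}{a_j}\Big)=\sigma\tau_{j-1}.$$

For large $G$, it follows that

$$\sigma\le\frac{\tau_j}{\tau_{j-1}}\le\sigma\Big(1+\frac8{a_j}\Big)\le\sigma+\frac c2<1,\qquad 2\le j\le k. \tag{4.3}$$

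Also $(1+8/a_j)^2\le1+24/a_j\le1+1/q_j$. Hence (4.1) gives

$$\tau_j^2a_j\le G^{-4}\sigma^{2j-2}a_2q_j\prod_{i=2}^j\Big(1+\frac1{q_i}\Big)\le CG^{-2},\qquad 2\le j\le k. \tag{4.4}$$

Summing the increments of $v_j$ and using (4.3), we get

$$\|v_j-v_i\|\le CG^{-2}\tau_i\quad(1\le i\le j\le k),\qquad\|v_j-v_0\|\le CG^{-1}\tau_0\le\tfrac12\quad(j\le k). \tag{4.5}$$

*The next gradient.* For $\xi\in\mathbb R$, let $\tilde g(\xi)$ be the vector with second coordinate $p_k+\xi$ and with $\tilde g(\xi)^Tv_k=-\sigma\tau_k$. It is uniquely defined because the first coordinate of $v_k$ is at least $1/2$.

Taking $g_{k+1}=\tilde g(\xi)$ gives $b_k=\sigma a_k$. Let $A(\xi)$ be the resulting value of $a_{k+1}$, which is continuous in $\xi$. At $\xi=0$ we have $\|y_k\|\le2\tau_k$, and hence $z_k\le8\tau_ka_k$. By (2.3) and (4.4),

$$A(0)\le C(1+\tau_k^2a_k^2)\le CG^{-2}a_k<\sigma a_k\le a_2q_{k+1}.$$

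The lower bound in (2.3) shows that $A(\xi)\to\infty$ as $|\xi|\to\infty$. So the equation $A(\xi)=a_2q_{k+1}$ has a positive root and a negative root. For any root, the same lower bound and (4.1) give

$$|\xi|\le\|y_k\|\le C\frac{\sqrt{a_{k+1}}}{a_k}\le C_0G^{-1}q_k^{-1/2}. \tag{4.6}$$

We choose the sign so that the increments nearly cancel. Divide the indices $l\ge2$ into the groups

$$I_r=\{l\ge2:2^r\le q_l^{-1/2}<2^{r+1}\},\qquad r\in\mathbb Z .$$

If $k\in I_r$, take a root $\xi_k$ whose sign is opposite to that of $\sum_{l\in I_r,\,l<k}\xi_l$. Either sign is allowed if this sum is zero. Set $g_{k+1}=\tilde g(\xi_k)$.

By (4.6) and the sign rule, every initial partial sum in $I_r$ has absolute value at most $C_0G^{-1}2^{r+1}$. Thus the contribution of $I_r$ to $p_j-p_i=\sum_{l=i}^{j-1}\xi_l$ is at most $C_0G^{-1}2^{r+2}$ in absolute value. Only groups with $2^r\le\max_{i\le l<j}q_l^{-1/2}$ contribute. Summing over these groups gives

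$$|p_j-p_i|\le8C_0G^{-1}\max_{i\le l<j}q_l^{-1/2},\qquad2\le i<j\le k+1. \tag{4.7}$$

Since $p_2=1$, we have $|p_{k+1}-1|\le1/2$ for large $G$. The equation $g_{k+1}^Tv_k=-\sigma\tau_k$ and (4.5) show that the first coordinate of $g_{k+1}$ is $O(G^{-2})$. Hence $\|g_{k+1}\|\le2$. Finally,

$$\beta_{k+1}=\frac{a_{k+1}-\|g_{k+1}\|^2}{\sigma a_k}>0 .$$

This establishes (4.2) at $k+1$. All requirements on $G$ were independent of $k$, so the induction is complete.

*Verification of (i)–(iv).* Properties (i) and (ii) follow from the first steps, (4.2), (4.3) and (4.5).

For $2\le i<j$, we have

$$(g_j-g_i)^Tv_j=\tau_i-\tau_j-g_i^T(v_j-v_i)=O(\tau_i)=O(q_i^{-1/2}),$$

by (4.5) and (4.4). Together with (4.7), this bounds both coordinates of $g_j-g_i$ as required in (iii). For $i=0,1$, property (iii) follows from $q_i=1$ and the boundedness of $\{g_k\}$.

For (iv), write

$$-g_j^Tv_l=\tau_j+g_j^T(v_j-v_l).$$

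Suppose first that $j\le l$. By (4.5), the last term is at most $CG^{-1}\tau_j$ in absolute value. This includes $j=1$, where $\|g_1\|=G$. Since $\tau_j\ge\tau_l$ and $\kappa+c<1$, the required lower bound holds for large $G$.

Next suppose that $j>l$ and $j\ge2$. Then (4.3) and (4.5) give

$$-g_j^Tv_l\le(\sigma+c/2+CG^{-1})\tau_l\le(\sigma+c)\tau_l=(\kappa-c)\tau_l .$$

In the remaining case, $g_1^Tv_0=0$. □

We need two interpolation results. The first is a special case of Whitney's extension theorem [16] and its Hölder version [17, Chapter VI, Theorem 4].

**Lemma 4.2.** *Let $X\subset\mathbb R^n$ be compact, let $P:X\to\mathbb R^n$ be continuous, and let $F:X\to\mathbb R$ satisfy*

$$|F(x)-F(z)-P(z)^T(x-z)|\le\|P(x)-P(z)\|\,\|x-z\|,\qquad x,z\in X .$$

*Then $F$ has a $C^1$ extension to $\mathbb R^n$ whose gradient equals $P$ on $X$. If $P$ is Hölder continuous with exponent $\nu\in(0,1]$, the extension can be chosen with a $\nu$-Hölder gradient.*

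The second is the smooth convex interpolation theorem of [18, 19]. We include a short proof, which also gives bounded level sets. For data $(x_i,g_i,f_i)$, write

$$E_{ij}=f_i-f_j-g_j^T(x_i-x_j).$$

**Lemma 4.3.** *Suppose that the data are bounded and that $E_{ij}\ge\|g_i-g_j\|^2/(2L)$ for all $i,j$ and some $L>0$. Then there is a convex function $f$ with bounded level sets and $L$-Lipschitz gradient such that $f(x_i)=f_i$ and $\nabla f(x_i)=g_i$.*

**Proof.** The function

$$H(u)=\sup_i\Big\{u^Tx_i-f_i+\frac1{2L}\|u-g_i\|^2\Big\}$$

is finite and $1/L$-strongly convex. Its convex conjugate $f$ therefore has an $L$-Lipschitz gradient. Moreover, $f(x)\ge\|x\|-\max_{\|u\|\le1}H(u)$, so the level sets are bounded.

The hypothesis gives $H(g_j)=g_j^Tx_j-f_j$, while $H(u)\ge u^Tx_j-f_j$ for all $u$. Hence $f(x_j)=f_j$ and $x_j\in\partial H(g_j)$. The latter means that $\nabla f(x_j)=g_j$. □

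**Theorem 4.4.** *Let $n\ge2$, $t>1/4$, $0<\delta\le\sigma<1$ and $M_k\in(0,\infty]$. Fix one of the cases (a)–(d) of Theorem 3.6, and suppose that its condition on $\{M_k\}$ is violated. Then there are a function $f$ and a point $x_0$ satisfying Assumption 3.1 and the hypotheses on $f$ of that case, and a sequence (1.1) with $\beta_k=\beta_k^{\rm DPRP}>0$, such that*

$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k,\qquad|g_{k+1}^Td_k|\le\min\{M_k,\sigma|g_k^Td_k|\} \tag{4.8}$$

*for all $k$, and $\inf\|g_k\|>0$. This sequence is a failing run of Algorithm 2.3 for every $m$, every $\eta$ and every rule satisfying (2.2).*

**Proof.** It suffices to treat $n=2$. For $n>2$, add the squared norm of the remaining variables and start those variables at zero.

*Choice of $\{q_k\}$.* For a nonnegative sequence $\zeta_k\to0$ and $\lambda\in(0,1)$, put

$$\hat\zeta_k=\lambda^k+\sum_{j\ge0}\lambda^{|k-j|}\zeta_j .$$

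This sequence is positive, dominates $\zeta_k$, tends to zero, and has consecutive ratios in $[\lambda,1/\lambda]$. It is summable if $\{\zeta_k\}$ is summable. Set $q_0=q_1=1$, and define $q_k$ for $k\ge2$ and $h_k$ for $k\ge0$ as follows.

| Case | $\zeta_k$ | $\lambda$ | $q_k$ | $h_k$ |
|---|---|---|---|---|
| (a) | $1/M_k$ | $\sigma$ | $\hat\zeta_2/\hat\zeta_k$ | $2^{-k}$ |
| (b) | $M_k^{-1/(2\nu)}$ | $\sigma^{1/(2\nu)}$ | $(\hat\zeta_2/\hat\zeta_k)^{2\nu}$ | $q_k^{-1/(2\nu)}$ |
| (c) | $\sigma^{-k}/M_k$ | $\sigma^{1/2}$ | $\sigma^{2-k}\hat\zeta_2/\hat\zeta_k$ | $\sigma^{-k}/q_k$ |
| (d) | not needed | not needed | $\sigma^{4-2k}$ | $\sigma^{-k}/q_k$ |

In each case, violation of the condition on the caps gives

$$q_k\to\infty,\qquad\sup_k q_k/M_k<\infty,\qquad\sum h_k<\infty .$$

For $k\ge2$, the ratios $q_{k+1}/q_k$ lie in $[\sigma,\sigma^{-1}]$ in (a) and (b), and in $[\sigma^{-1/2},\sigma^{-3/2}]$ in (c). In these three cases $q_k=O(\sigma^{-3k/2})$ and the product in (4.1) is $e^{o(k)}$. In (d), that product is bounded and $\sigma^{2k}q_k$ is constant for $k\ge2$. Thus $\{q_k\}$ is regular in all four cases.

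*Points and values.* Take the vectors of Lemma 4.1, and define

$$x_0=0,\quad f_0=0,\qquad x_{k+1}=x_k+h_kv_k,\qquad f_{k+1}=f_k-\kappa h_k\tau_k .$$

The stepsize is $\alpha_k=h_k/\pi_k$. Since $\kappa>\delta$,

$$f_{k+1}=f_k-\kappa\alpha_ka_k\le f_k-\delta\alpha_ka_k. \tag{4.9}$$

By Lemma 4.1(ii)–(iii), the sequences $x_k$, $f_k$ and $g_k$ converge. For $i<j$, part (ii) also gives

$$\tfrac12\sum_{l=i}^{j-1}h_l\le\|x_j-x_i\|\le\tfrac32\sum_{l=i}^{j-1}h_l. \tag{4.10}$$

Furthermore,

$$E_{ij}=\sum_{l=i}^{j-1}h_l(\kappa\tau_l+g_j^Tv_l),\qquad E_{ji}=\sum_{l=i}^{j-1}h_l(-g_i^Tv_l-\kappa\tau_l).$$

Parts (iv) and (ii) now yield

$$\min\{E_{ij},E_{ji}\}\ge c\,h_i\tau_i\ge\frac cK\,h_i\sigma^i,\qquad i<j. \tag{4.11}$$

*Interpolation in cases (a) and (b).* Let $X=\{x_k\}\cup\{\lim x_k\}$. By (4.10), these points are distinct. Put $F(x_k)=f_k$ and $P(x_k)=g_k$, and extend both maps to the limit point by continuity.

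The numbers $E_{ij}$ and $E_{ji}$ are nonnegative, and their sum is $(g_i-g_j)^T(x_i-x_j)$. So the inequality in Lemma 4.2 holds at the points $x_k$, and by passage to the limit it holds on $X$. In case (b), Lemma 4.1(iii) and (4.10) also give

$$\|g_j-g_i\|\le K\Big(\max_{i\le l<j}h_l\Big)^\nu\le2^\nu K\|x_j-x_i\|^\nu .$$

Extend $F$ by Lemma 4.2. Let $B$ be a closed ball containing $X$ in its interior, and let $\chi$ be a smooth function with compact support that equals $1$ on $B$. Then

$$f=\chi F+\operatorname{dist}(\cdot,B)^2$$

interpolates the data, has bounded level sets, and has the required smoothness.

*Interpolation in cases (c) and (d).* Here $\{q_k\}$ is nondecreasing. Lemma 4.1(iii) and (4.11) give, for $i<j$,

$$\|g_j-g_i\|^2\le\frac{K^2}{q_i},\qquad\min\{E_{ij},E_{ji}\}\ge\frac{c}{Kq_i}. \tag{4.12}$$

Lemma 4.3 applies, and this settles the interpolation in (c).

In (d), $h_k=\sigma^{k-4}$ for $k\ge2$. Thus (4.10) gives $\|x_j-x_i\|^2\le K'/q_i$ for $i<j$, with a constant $K'$. Put $\mu=c/(KK')$, and replace $(g_i,f_i)$ by

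$$\big(g_i-\mu x_i,\ f_i-\tfrac\mu2\|x_i\|^2\big).$$

This lowers $E_{ij}$ and $E_{ji}$ by $\frac\mu2\|x_i-x_j\|^2\le c/(2Kq_i)$. So the new data satisfy (4.12) with different positive constants. Interpolate them by Lemma 4.3 and add $\frac\mu2\|x\|^2$. The result is strongly convex, has a Lipschitz gradient, and interpolates the original data.

*Scaling.* By (4.9) and Lemma 4.1(i), all assertions now hold except possibly $b_k\le M_k$. Replace $f$ by $\rho f$ and $\alpha_k$ by $\alpha_k/\rho$, where $\rho>0$. The iterates and the parameters (1.2) do not change. The vectors $g_k,d_k$ are multiplied by $\rho$, and the numbers $a_k,b_k$ by $\rho^2$. Since $\sup b_k/M_k<\infty$ before scaling, a small $\rho$ gives (4.8).

Finally, (4.8) implies (2.5). No truncation is active because $\beta_k^{\rm DPRP}>0$. □

Taking $M_k=\infty$ in case (d) gives the following consequence.

**Corollary 4.5.** *For every $t>1/4$ and $0<\delta\le\sigma<1$, there is a strongly convex function on $\mathbb R^2$ with Lipschitz gradient on which the DPRP method converges to a nonstationary point, although all its steps satisfy the standard strong Wolfe conditions. This holds with or without the truncation (2.2).*

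## 5 Conclusion

For objectives with a bounded level set in dimension at least two, Theorems 3.6 and 4.4 determine exactly which caps guarantee global convergence of the truncated DPRP method on the four classes considered. Sufficiency needs only the one-sided conditions (2.5), while the counterexamples satisfy the two-sided conditions (4.8). The same four criteria are therefore exact for the line search (1.3) with $M$ replaced by $M_k$. Under the assumptions of Li, Feng and Liu, the criterion is $\sum M_k^{-1/2}=\infty$.

The necessity results concern guarantees for all admissible steps. They do not assert that a particular line search code selects the failing steps. We have not determined the exact criterion for quadratic objectives.
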